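# How rough must weighted sums be to beat the centroid?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fermat–Weber problem, 1-median, gauge, linear sketch, Hölder continuity

**Abstract.** The centroid is obtained from $d$ weighted sums, and approximates the minisum location problem in $\mathbb R^d$ within a factor $\sigma+1$ for a gauge of skewness $\sigma$. We ask what can be gained from finitely many other sums $\sum_a w_a\varphi_i(a)$. The functions $\varphi_i$ are fixed in advance, the destinations lie in a cube, and the weights are arbitrary positive reals.

If the functions are all differentiable at one common interior point, no deterministic rule based on these sums guarantees a factor below $\sigma+1$. Rough functions can guarantee any factor above 1, with a number of sums independent of the number and spacing of the destinations. We determine the trade-off up to constants. For a fixed dimension, gauge and factor strictly between $1$ and $\sigma+1$, the least sufficient number of $\alpha$-Hölder sums is of order $(1-\alpha)^{-1/2}$. These results concern the information in the sums, and no running time is claimed.

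## 1. Introduction

Let $\nu$ be a gauge on $\mathbb R^d$, that is, a finite sublinear function which is positive outside the origin. Its skewness is $\sigma=\max\{\nu(-x)\mid \nu(x)=1\}$. An *instance* $\mu$ consists of a finite set of destinations $A\subset\Omega=[0,1]^d$ with real weights $w_a>0$ of sum 1. The single facility minisum problem is

$$f_\mu^*=\min\Big\{f_\mu(x)=\sum_{a\in A}w_a\,\nu(a-x)\ \Big|\ x\in\mathbb R^d\Big\},$$

and its solutions are called 1-medians.

Plastria (2016) showed that the centroid $g=\sum_a w_aa$ satisfies $f_\mu(g)\le(\sigma+1)f_\mu^*$, and attributed its popularity partly to its ease of calculation. Indeed, it needs only a few running totals, and the totals of separate regions may simply be added. It is natural to hope that some further totals, such as higher moments or demands per district, would give a better guarantee.

For a function $h$ on $\Omega$ write $\mu(h)=\sum_a w_ah(a)$. We call any map $\Phi:\Omega\to\mathbb R^k$ a *lift*. The vector $\mu(\Phi)$ consists of $k$ weighted sums, and is the centroid of the lifted destinations. We say that $\Phi$ *achieves the factor* $c$ if some map $\rho:\mathbb R^k\to\mathbb R^d$ satisfies

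$$f_\mu\big(\rho(\mu(\Phi))\big)\le c\,f_\mu^*\qquad\text{for every instance }\mu .$$

Both $\Phi$ and the rule $\rho$ may depend on $\nu$, and no regularity is asked of $\rho$. Thus the identity achieves $\sigma+1$.

We write $|\cdot|$ for the maximum norm on $\mathbb R^d$ and $\|\cdot\|$ for the Euclidean norm on $\mathbb R^k$. A lift is *$\alpha$-Hölder* if $\|\Phi(a)-\Phi(a')\|/|a-a'|^\alpha$ is bounded over distinct $a,a'\in\Omega$.

**Theorem 1.** *Fix $d\ge1$, a gauge $\nu$ on $\mathbb R^d$ of skewness $\sigma$, and $1<c<\sigma+1$.*

1. *No lift that is differentiable at some interior point of $\Omega$ achieves $c$.*
2. *For each $0<\alpha<1$ some $\alpha$-Hölder lift achieves $c$. The least dimension $k(\alpha)$ of such a lift satisfies*
$$\frac{C_1}{\sqrt{1-\alpha}}\le k(\alpha)\le\frac{C_2}{\sqrt{1-\alpha}},$$
*where $C_1,C_2>0$ depend only on $d$, $\nu$ and $c$.*
3. *No lift achieves the factor 1.*

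So the centroid's guarantee cannot be improved by any finite collection of polynomial moments, Fourier coefficients and demands of polyhedral districts. By Rademacher's theorem the same holds for Lipschitz functions. The Hölder exponent has to drop below 1, and for large $k$ the best exponent possible with $k$ sums is $1-\Theta(1/k^2)$.

The closest earlier work is on linear sketches. Indyk and Price (2011) gave deterministic sketches for median problems on a planar grid, whose size grows polylogarithmically with the grid. Backurs, Indyk, Price, Razenshteyn, and Woodruff (2016) obtained a $(1+\varepsilon)$-approximate 1-median from a number of sums depending only on $d$ and $\varepsilon$. Their sums are random, and the guarantee is a probability of success on each fixed instance. Part 2 gives one fixed set of sums, of constant size, that succeeds on all instances in the whole cube. We know of no earlier such construction, nor of earlier bounds on the regularity it requires.

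On the negative side, Amir, Gortler, Avni, Ravina, and Dym (2023) proved that sums of a map differentiable at some point are not bi-Lipschitz for the Wasserstein distance. Part 1 uses their observation that such a map is almost affine near that point. To obtain the sharp factor we turn almost equal sums into exactly equal ones.

Sections 2 and 3 contain the lower bounds, and Section 4 the construction.

## 2. Instances that the sums cannot distinguish

All our bad instances lie on a segment. Choose $e$ with $\nu(e)=1$ and $\nu(-e)=\sigma$, an interior point $a_0$ of $\Omega$, and $\ell>0$ such that $a(t)=a_0+te\in\Omega$ for $0\le t\le\ell$. Put

$$\varphi(t)=\Phi(a(t)),\qquad V=\operatorname{span}\{\varphi(q)-\varphi(p)\mid p,q\in[0,\ell]\}.$$

By an interval we mean a closed subinterval of $[0,\ell]$ of positive length. The *slope* over $I=[t,t']$ is $M(I)=(\varphi(t')-\varphi(t))/|I|$, where $|I|=t'-t$.

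A vector is *$I$-admissible* if it equals $(\varphi(q)-\varphi(p))/|J|$ for some interval $J\supset I$ and some $p,q\in J$. The slope $M(I)$ is $I$-admissible. Admissibility is preserved by a change of sign, and by passing to a subinterval of $I$. The space $V$ has a basis of $[0,\ell]$-admissible vectors.

Since $c<\sigma+1$, we may fix an integer $b\ge2$ and $0<\eta\le1$ with

$$(1-1/b)(\sigma+1)>c\,(1+\sigma\eta+\sigma^2\eta).\tag{1}$$

Cutting an interval $I$ into $b$ equal parts gives its *children*. We denote the leftmost child by $I'$.

**Lemma 2.** *Suppose that $\Phi$ achieves $c$. If $M(I')-M(I)=\sum_i\xi_iv_i$ is a finite combination of $I$-admissible vectors, then $\sum_i|\xi_i|>\eta$.*

**Proof.** Suppose that $\sum_i|\xi_i|\le\eta$. We may assume that all $\xi_i>0$. Write $I=[t,t+bs]$ and $v_i=(\varphi(q_i)-\varphi(p_i))/|J_i|$, and put $\omega_i=s\xi_i/|J_i|$. Multiplying the given identity by $s$ yields

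$$\Big(1-\frac1b\Big)\varphi(t)+\frac1b\varphi(t+bs)+\sum_i\omega_i\varphi(q_i)=\varphi(t+s)+\sum_i\omega_i\varphi(p_i).$$

The left and right sides describe two weighted sets $\mu$ and $\mu'$ on the segment, with the same sums and the same total weight. After normalisation, which does not affect cost ratios, the rule assigns them the same location $x$. We calculate with the unnormalised weights.

From any $a(t')$ with $t'\in I$, the destinations of weights $\omega_i$ in either set cost at most $\sigma\sum_i\omega_i|J_i|\le\sigma\eta s$. Evaluating $f_\mu$ at $a(t)$ and $f_{\mu'}$ at $y=a(t+s)$ gives

$$f_\mu^*\le(1+\sigma\eta)s,\qquad f_{\mu'}^*\le\sigma\eta s .$$

Hence $\nu(x-y)\le\sigma\nu(y-x)\le\sigma f_{\mu'}(x)\le c\sigma^2\eta s$. Keeping only the first two destinations of $\mu$ and using the triangle inequality, we obtain

$$\begin{aligned}c(1+\sigma\eta)s\ge f_\mu(x)&\ge\Big(1-\frac1b\Big)\nu(-se)+\frac1b\nu\big((b-1)se\big)-\nu(x-y)\\&\ge\Big(1-\frac1b\Big)(\sigma+1)s-c\sigma^2\eta s .\end{aligned}$$

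This contradicts (1). □

Part 1 of Theorem 1 follows at once.

**Theorem 3.** *A lift achieving $c<\sigma+1$ is differentiable at no interior point of $\Omega$.*

**Proof.** Otherwise take $a_0$ to be such a point, and let $I=[0,bs]$. As $s\to0$ both $M(I)$ and $M(I')$ tend to $\varphi'(0)$. The coordinates of their difference in a fixed basis of $V$ consisting of $[0,\ell]$-admissible vectors therefore tend to 0, contrary to Lemma 2. □

A second pair of instances gives part 3.

**Theorem 4.** *No lift achieves the factor 1.*

**Proof.** Let $\nu_\sigma(t)=\max(t,-\sigma t)$. Take $q\in\partial\nu(-e)$ and put $p=-q/\sigma$. Then $\langle p;e\rangle=1$. For every $y$ we have $-\sigma\langle p;y\rangle\le\nu(y)$ and $\langle p;y\rangle\le\nu(-y)/\sigma\le\nu(y)$. So for an instance with weights $w_t$ at points $a(t)$,

$$f_\mu(x)\ge F_\mu(\langle p;x-a_0\rangle),\qquad\text{where }F_\mu(\theta)=\sum_tw_t\,\nu_\sigma(t-\theta),$$

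with equality on the line $a_0+\mathbb Re$. Consequently $\langle p;x-a_0\rangle$ minimises $F_\mu$ whenever $x$ is a 1-median.

Any $k+2$ vectors of $\mathbb R^k$ are affinely dependent. Hence there are $0<t_1<\dots<t_n<\ell$ and nonzero numbers $z_i$ with $z_1>0$, $\sum z_i=0$ and $\sum z_i\varphi(t_i)=0$. Put the weight $|z_i|$ at $a(t_i)$ in $\mu$ if $z_i>0$, and in $\mu'$ otherwise. Add to both sets weights $w_0$ at $a(0)$ and $w_\ell$ at $a(\ell)$, so that the common total weight is $W=(\sigma+1)(w_0+z_1/2)$. For large $w_0$ this gives $w_\ell>0$. The two sets have the same sums.

Away from the destinations, the derivative of $F_\mu$ or $F_{\mu'}$ at $\theta$ is $\sigma+1$ times the weight to the left of $\theta$, minus $W$. Thus $t_1$ is the only minimiser of $F_\mu$, while $F_{\mu'}$ is strictly decreasing near $t_1$. The two sets have no common 1-median. □

## 3. How many rough sums are needed?

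Lemma 2 says that the slope must change at every scale, by an amount that the coarser slopes cannot cheaply reproduce. We show that this forces some slopes to grow exponentially. The proof combines the usual martingale of slopes from differentiation theory with a determinant exchange argument, of the kind used in optimal design (Fedorov, 1972).

**Theorem 5.** *If an $\alpha$-Hölder lift into $\mathbb R^k$, with $0<\alpha<1$, achieves $c<\sigma+1$, and $b,\eta$ are as in (1), then*

$$k^2(1-\alpha)\ge\frac{\eta^2}{14\,b\log_2b}.$$

**Proof.** Let $n=\dim V\le k$. By Lemma 2 we have $n\ge1$. We maintain an interval $I$ and a list $v_1,\dots,v_{2n}$ of $I$-admissible vectors spanning $V$. We start with $[0,\ell]$ and an admissible basis listed twice.

Let $G=\sum_iv_iv_i^{T}$, a positive definite operator on $V$, and put $\|y\|_G^2=\langle y;G^{-1}y\rangle$. Any $y\in V$ equals $\sum_i\xi_iv_i$ with $\xi_i=\langle v_i;G^{-1}y\rangle$, and then $\sum_i\xi_i^2=\|y\|_G^2$. By Lemma 2 and the Cauchy–Schwarz inequality,

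$$\|M(J')-M(J)\|_G^2>\frac{\eta^2}{2n}\qquad\text{for every interval }J\subset I .$$

The slope $M(J)$ is the mean of the slopes of its children $J_1,\dots,J_b$. Therefore

$$\frac1b\sum_i\|M(J_i)\|_G^2=\|M(J)\|_G^2+\frac1b\sum_i\|M(J_i)-M(J)\|_G^2\ge\|M(J)\|_G^2+\frac{\eta^2}{2nb}.$$

Starting at $I$, pass $T=\lceil6nb/\eta^2\rceil$ times to a child whose slope has the largest $G$-norm. We reach an interval $J$ with $\|M(J)\|_G^2\ge3$.

Append $M(J)$ to the list. The new operator $G_+$ satisfies

$$\det G_+=\big(1+\|M(J)\|_G^2\big)\det G\ge4\det G .$$

The $2n+1$ numbers $\|v_i\|_{G_+}^2$ have sum $\operatorname{tr}(G_+^{-1}G_+)=n$, so one of them is below $1/2$. Deleting that vector multiplies the determinant by $1-\|v_i\|_{G_+}^2>1/2$. We now have $2n$ vectors that are $J$-admissible and span $V$, and the determinant has at least doubled. Replace $I$ by $J$ and repeat.

After $P$ rounds, each listed vector is an initial one or a slope over an interval of length at least $\ell b^{-PT}$. By the Hölder condition its Euclidean norm is $O(b^{PT(1-\alpha)})$, with a constant independent of $P$. If $G_0$ is the initial operator, then

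$$2^P\det G_0\le\det G\le(\operatorname{tr}G)^n=O\big(b^{2nPT(1-\alpha)}\big).$$

Letting $P\to\infty$ gives $2nT(1-\alpha)\log_2b\ge1$. Since $T\le7nb/\eta^2$ and $n\le k$, the result follows. □

## 4. Reaching the lower bound

Can so few sums suffice? We first show that a lift is good as soon as it reproduces small bumps at every place and scale. We then construct such a lift.

Let $\chi(t)=\cos^2(\pi t/2)$ for $|t|\le1$ and $\chi(t)=0$ otherwise, and put $\psi(x)=\prod_{l=1}^d\chi(x_l)$. This function has a Lipschitz gradient. For $j\ge0$ let $r_j=2^{-j}$. The set $N_j$ of *nodes of level $j$* contains one node $Q$ for each point $x_Q\in r_j\mathbb Z^d\cap\Omega$. Nodes of different levels are regarded as distinct. Put

$$\psi_Q(a)=\psi\big((a-x_Q)/r_j\big)\qquad(Q\in N_j).$$

These functions are nonnegative, and $\sum_{Q\in N_j}\psi_Q=1$ on $\Omega$. We call $Q\in N_j$ *active at* $a$ if $|a-x_Q|<r_j$. At most $2^d$ nodes of a level are active at $a$. For all the others, $\psi_Q$ and its gradient vanish at $a$.

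A lift is *$\tau$-resolving* if for every $j$ and $Q\in N_j$ there is an affine function $\Lambda_Q$ on $\mathbb R^k$ with

$$\big|\Lambda_Q(\Phi(a))-\psi_Q(a)\big|\le\tau\Big(1+\frac{|a-x_Q|}{r_j}\Big)\qquad(a\in\Omega).\tag{2}$$

The error may grow linearly with distance because the minisum cost does so too.

**Lemma 6.** *Let $\kappa\ge1$ be such that $|y|/\kappa\le\nu(y)\le\kappa|y|$ for all $y$, and let $c>1$. Put*

$$\theta=\frac{1-1/c}{12\kappa^2},\qquad\tau=\frac{\theta^{2d+3}}{12\cdot9^d}.$$

*Then every $\tau$-resolving lift achieves $c$.*

**Proof.** Let $\mu,\mu'$ be instances with $\mu(\Phi)=\mu'(\Phi)$ and $f_{\mu'}^*\le f_\mu^*$. Let $m,m'$ be 1-medians of $\mu,\mu'$. We first prove that

$$f_\mu(m')\le c\,f_\mu^*.\tag{3}$$

Put $F=f_\mu(m')\ge f_\mu^*$ and $s=2\kappa F$. We may assume $F>0$. Averaging the triangle inequality over $\mu$ gives $|m-m'|\le\kappa(f_\mu^*+F)\le s$. Also

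$$(\mu+\mu')\big(|\cdot-\,m'|\big)\le\kappa(F+f_{\mu'}^*)\le s.\tag{4}$$

The function $h(a)=\nu(a-m')-\nu(a-m)$ is $2\kappa$-Lipschitz, and $|h|\le\kappa s$. Since $\mu'(h)\le0$, we have $F-f_\mu^*\le(\mu-\mu')(h)$. We claim that

$$|(\mu-\mu')(h)|\le6\kappa\theta s.\tag{5}$$

As $6\kappa\theta s=(1-1/c)F$, this will give (3).

If $\theta s\ge1$, then (5) holds because $h$ varies by at most $2\kappa$ on $\Omega$. Otherwise choose $j$ with $\theta s/2<r_j\le\theta s$. On $\Omega$ the function $h$ differs from $\sum_{Q\in N_j}h(x_Q)\psi_Q$ by at most $2\kappa r_j$. This difference contributes at most $4\kappa\theta s$ to (5).

For the nodes with $|x_Q-m'|>2s/\theta$, the bumps vanish unless $|a-m'|\ge s/\theta$. By (4) such destinations have combined weight at most $\theta$. These nodes therefore contribute at most $\kappa\theta s$.

There are at most $(9/\theta^2)^d$ other nodes. For each of them $(\mu-\mu')(\Lambda_Q\circ\Phi)=0$, so (2) and (4) give

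$$|(\mu-\mu')(\psi_Q)|\le\tau\Big(2+\frac{s+4s/\theta}{r_j}\Big)\le\tau\Big(2+\frac2\theta+\frac8{\theta^2}\Big)\le\frac{12\tau}{\theta^2}.\tag{6}$$

By the choice of $\tau$ they contribute at most $\kappa\theta s$ in total. This proves (5) and (3).

Now consider all instances with one given value of $\mu(\Phi)$, and their compact sets $X_\mu=\{x\mid f_\mu(x)\le cf_\mu^*\}$. By (3), any finitely many of these sets have a common point, namely a 1-median of the instance with the least optimal value among them. Hence all of them have a common point, which we take as the value of $\rho$. □

The construction will attach a unit vector to each node. The next lemma supplies these vectors, and is the source of the square root. Its proof uses chaining and, following Gluskin (1989), the inequality of Šidák (1967). That inequality states that for a standard Gaussian vector $\Gamma$ in $\mathbb R^k$, finitely many vectors $v_i$ and thresholds $\gamma_i>0$,

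$$\Pr\big(|\langle\Gamma;v_i\rangle|\le\gamma_i\|v_i\|\text{ for all }i\big)\ge\exp\Big(-\sum_iH(\gamma_i)\Big),\tag{7}$$

where $H(\gamma)=-\ln\Pr(|\Gamma_1|\le\gamma)$. The function $H$ grows logarithmically at 0 and decays faster than any power at infinity. So $H(\gamma)\le C_0\min(\gamma^{-1/2},\gamma^{-8})$ for an absolute constant $C_0$.

**Lemma 7.** *Given $d,N,K\ge1$ and $\beta>0$, there is $B>0$ such that the following holds for all $L\ge4$ and all integers $k\ge B\sqrt L$.*

*Let $T\subset[0,L)$ be finite with $0\in T$. Let $y_1,\dots,y_d:T\to\mathbb R^k$ satisfy $y_l(0)=0$ and $\|y_l(t)-y_l(t')\|^2\le K|t-t'|$. Let $U_0,U_1,\dots$ be finitely many sets, each of at most $N$ unit vectors. Then some unit vector $u$ satisfies*

$$|\langle u;y_l(t)\rangle|\le\beta\quad\text{for all }l,t,\qquad|\langle u;v\rangle|\le\beta\,2^{n/L}\quad\text{for all }n\text{ and }v\in U_n .$$

**Proof.** For $n\ge0$ cut $[0,L)$ into $2^n$ equal half-open parts, and let $\pi_n(t)$ be the least element of $T$ in the part containing $t$. Then $\pi_0(t)=0$, and for some $n_0$ we have $\pi_{n_0}(t)=t$ on $T$. So $y_l(t)$ is the sum of the *links*

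$$y_l(\pi_n(t))-y_l(\pi_{n-1}(t)),\qquad1\le n\le n_0 .$$

There are at most $d2^n$ links of order $n$, each of norm at most $\sqrt{2KL/2^n}$. Give them the threshold $\gamma_n=\min(z_n,z_n^{1/4})$, where $z_n=2^n/\sqrt L$. Give each $v\in U_n$ the threshold $L^{1/4}2^{n/L}$. The sum in (7) is then at most

$$C_0d\sqrt L\sum_{n\ge1}\min(z_n^{1/2},z_n^{-1})+C_0NL^{-2}\sum_{n\ge0}2^{-8n/L}\le B_1\sqrt L .$$

Here $B_1$ depends only on $d$ and $N$. Indeed the first series decreases geometrically on both sides of $z_n=1$, and the second is $O(L)$.

On the other hand, Markov's inequality gives

$$\Pr(\|\Gamma\|^2\le k/4)\le e^{3k/8}\,\mathbb E\,e^{-3\|\Gamma\|^2/2}=(e^{3/8}/2)^k<e^{-k/4}.$$

If $B\ge4B_1$, some value of $\Gamma$ therefore respects all thresholds and has $\|\Gamma\|>\sqrt k/2$. Adding over the links, it satisfies

$$|\langle\Gamma;y_l(t)\rangle|\le\sqrt{2K}\,L^{1/4}\sum_{n\ge1}\min(z_n^{1/2},z_n^{-1/4})\le B_2L^{1/4},$$

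where $B_2\ge1$ depends only on $K$. Thus $u=\Gamma/\|\Gamma\|$ has both required properties when also $B\ge4B_2^2/\beta^2$. □

Our lift is a sum of bumps over all scales, as in the embedding of Assouad (1983) and its refinements by Naor and Neiman (2012) and David and Snipes (2013). The idea of keeping each new scale nearly orthogonal to the derivative of the coarser ones appears in Tao (2021). Property (2) leads us to ask this for all partial sums of the coarser scales at once.

**Theorem 8.** *For every $d\ge1$ and $\tau>0$ there is $B>0$ such that, for every real $L\ge4$, there is a $\tau$-resolving lift of dimension $\lceil B\sqrt L\rceil$ which is $\alpha$-Hölder with $\alpha=1-1/L$.*

**Proof.** Throughout, $C$ denotes constants depending only on $d$. We use parameters $0<\beta\le1$ and an integer $R\ge4$, to be fixed at the end in terms of $d$ and $\tau$.

*The lift.* Put $\lambda_j=2^{j/L}$, so that $\lambda_jr_j=r_j^\alpha$. For unit vectors $u_Q\in\mathbb R^k$ define

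$$\Phi_j=\lambda_jr_j\sum_{Q\in N_j}\psi_Q\,u_Q,\qquad\Phi=\sum_{j\ge0}\Phi_j,\qquad S_j^l=\partial_l(\Phi_0+\dots+\Phi_j),$$

and $S_{-1}^l=0$. Whatever the unit vectors, we have on $\Omega$

$$\|\Phi_j\|\le\lambda_jr_j,\qquad\|\partial_l\Phi_j\|\le C\lambda_j,\qquad\|\partial_l\Phi_j(x)-\partial_l\Phi_j(x')\|\le C\lambda_j\frac{|x-x'|}{r_j}.\tag{8}$$

So the series converges uniformly, and

$$\|\Phi(a)-\Phi(a')\|\le C\sum_jr_j^{\alpha-1}\min(r_j,|a-a'|).$$

Splitting this sum where $r_j$ passes $|a-a'|$ gives two geometric series, and shows that $\Phi$ is $\alpha$-Hölder.

*Choice of the vectors.* We treat the nodes level by level, in any order within a level. For $Q\in N_j$ we require

$$|\langle u_Q;u_P\rangle|\le\beta\lambda_j/\lambda_i\quad\text{for each earlier node }P\in N_i\text{ with }|x_P-x_Q|\le Rr_i,\tag{9}$$

$$|\langle u_Q;S_i^l(x_Q)\rangle|\le\beta\lambda_j\quad\text{for }-1\le i<j\text{ and all }l.\tag{10}$$

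At the same time we prove, with a constant $K\ge1$ depending only on $d$, that

$$\|S_j^l(x)-S_i^l(x)\|^2\le K\sum_{n=i+1}^j\lambda_n^2\qquad(x\in\Omega,\ -1\le i\le j).\tag{11}$$

Suppose that all levels below $j$ have been treated and satisfy (11). Let $Q\in N_j$ be the next node. For $-1\le i<j$ put

$$t_i=\lambda_j^{-2}\sum_{n=0}^i\lambda_n^2,\qquad y_l(t_i)=S_i^l(x_Q)/\lambda_j .$$

Then $t_{-1}=0$ and $t_i<1/(4^{1/L}-1)<L$. By (11) the maps $y_l$ satisfy the hypothesis of Lemma 7. Let $U_n$ consist of the vectors $u_P$ of level $j-n$ occurring in (9). There are at most $N=(2R+1)^d$ of them. Lemma 7 provides $u_Q$ satisfying (9) and (10) in dimension $k=\lceil B\sqrt L\rceil$, where $B$ depends only on $d$, $\beta$ and $R$.

When level $j$ is complete we verify (11) for it. Let $Q\in N_j$ be active at $x$, and let $i<j$. By (8),

$$\|S_i^l(x)-S_i^l(x_Q)\|\le C\sum_{n<j}\lambda_n\frac{r_j}{r_n}\le C\lambda_j .$$

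Together with (10) and $\beta\le1$, this shows that $y=S_{j-1}^l(x)-S_i^l(x)$ satisfies $|\langle u_Q;y\rangle|\le C\lambda_j$. Now $\partial_l\Phi_j(x)$ is a combination of at most $2^d$ such vectors $u_Q$, with coefficients of size at most $C\lambda_j$. Hence

$$\|y+\partial_l\Phi_j(x)\|^2\le\|y\|^2+C\lambda_j^2 .$$

The last constant was obtained without using (11), and depends only on $d$. We take $K\ge1$ to be at least this constant. Then (11) follows, and the induction is complete.

*The resolving property.* Fix $Q\in N_j$ and $a\in\Omega$. Write $x=x_Q$, $t=|a-x|$ and $D_i=\langle u_Q;\Phi_i(a)-\Phi_i(x)\rangle$. The node $Q$ itself contributes $\lambda_jr_j(\psi_Q(a)-1)$ to $D_j$. We claim that

$$\Big|\sum_{i\ge0}D_i-\lambda_jr_j(\psi_Q(a)-1)\Big|\le C\Big(\beta+\frac1R\Big)\lambda_j(r_j+t).\tag{12}$$

Consider first the nodes $P\ne Q$ of levels $i\ge j$.

If $t\le(R-1)r_j$, each such node that is active at $a$ or $x$ has $|x_P-x|\le Rr_j$. Applying (9) to the later of $P$ and $Q$ gives $|\langle u_Q;u_P\rangle|\le\beta\lambda_i/\lambda_j$. Since $L\ge4$, their total contribution is in absolute value at most

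$$2\beta\sum_{i\ge j}\frac{\lambda_i^2r_i}{\lambda_j}=2\beta\lambda_jr_j\sum_{n\ge0}2^{-n(1-2/L)}\le7\beta\lambda_jr_j .$$

If $t>(R-1)r_j$, it is at most $2\sum_{i\ge j}\lambda_ir_i\le7\lambda_jr_j\le7\lambda_jt/(R-1)$.

The levels $i<j$ fall into three groups, any of which may be empty.

(a) *Levels with $r_i\ge t$.* These form an initial segment $0,\dots,i_0$. Only nodes $P\in N_i$ with $|x_P-x|<2r_i$ can be active at $a$ or $x$. There are at most $5^d$ of them, and (9) applies to each. The remainder in the first order Taylor expansion of $\psi_P(a)$ about $x$ is at most $Ct^2/r_i^2$. Hence

$$\Big|D_i-\sum_l(a_l-x_l)\langle u_Q;\partial_l\Phi_i(x)\rangle\Big|\le C\beta\lambda_j\frac{t^2}{r_i}.$$

These errors add up to at most $C\beta\lambda_jt$. The linear terms add up to $\sum_l(a_l-x_l)\langle u_Q;S_{i_0}^l(x)\rangle$, which by (10) has absolute value at most $d\beta\lambda_jt$.

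(b) *Levels with $r_i<t\le(R-1)r_i$.* Here (9) applies to all nodes active at $a$ or $x$. So $|D_i|\le2\beta\lambda_jr_i$, and these bounds add up to at most $4\beta\lambda_jt$.

(c) *Levels with $(R-1)r_i<t$.* By (8) we have $|D_i|\le2\lambda_jr_i$, and these bounds add up to at most $4\lambda_jt/(R-1)$.

This proves (12). Dividing by $\lambda_jr_j=r_j^\alpha$, we see that

$$\Lambda_Q(y)=1+r_j^{-\alpha}\langle u_Q;y-\Phi(x_Q)\rangle\tag{13}$$

satisfies (2), once $\beta$ and $R$ are chosen with $C(\beta+1/R)\le\tau$. □

**Proof of Theorem 1.** Parts 1 and 3 are Theorems 3 and 4, and the lower bound in part 2 is Theorem 5. For the upper bound take $\tau$ from Lemma 6 and apply Theorem 8 with $L=\max(4,1/(1-\alpha))$. The resulting lift has Hölder exponent at least $\alpha$, so it is $\alpha$-Hölder on $\Omega$. Its dimension is at most $(2B+1)/\sqrt{1-\alpha}$. □

One may wonder whether the construction relies on infinitely precise sums. In fact an error in the sums only limits the scale down to which the guarantee holds.

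**Corollary 9.** *Let $\kappa,c,\theta,\tau$ be as in Lemma 6, let $\Phi$ be the lift of Theorem 8 with $\alpha=1-1/L$, and let $\zeta>0$. There is a rule which, from any vector within distance $\zeta$ of $\mu(\Phi)$, returns a point $x$ with*

$$f_\mu(x)\le\max\Big\{c f_\mu^*,\ \frac{(2\zeta/\tau)^{1/\alpha}}{\theta\kappa}\Big\}.$$

**Proof.** Repeat the proof of Lemma 6 for two instances with $\|\mu(\Phi)-\mu'(\Phi)\|\le2\zeta$. We may assume that $F$ exceeds the second term of the maximum. By (13), the estimate (6) gains a term $2\zeta r_j^{-\alpha}$, which is at most $\tau$ because $r_j>\theta\kappa F$. Since $\theta\le1/12$, the final bound $12\tau/\theta^2$ still holds, and so does (3). The compactness argument now applies to the enlarged level sets of all instances whose sums lie within $\zeta$ of the given vector. □

## 5. Concluding remarks

Among deterministic rules based on finitely many smooth sums fixed in advance, the centroid has the best possible worst-case factor, for every gauge and in every dimension. This says nothing against iterative methods such as Weiszfeld's, whose sums depend on earlier results.

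The lift of Section 4 depends on the gauge only through $\kappa$. The sums may therefore be collected before the gauge is known, provided a bound on $\kappa$ is available.

The construction is not offered as a practical method. Its constants are large, and the rule is obtained by compactness. We have determined the dependence of $k$ on $\alpha$, but its optimal dependence on $c$ and $d$ remains open, as does the existence of a fast rule.
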